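\documentclass[preprint,authoryear,12pt]{elsarticle}

\usepackage{amssymb,amsmath}
\usepackage{amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Kexp}{\exp_{\kappa}}
\DeclareMathOperator{\Phiexp}{\exp_{\phi}}
\DeclareMathOperator{\Philn}{\ln_{\phi}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\step}[2]{\medskip\noindent\emph{Step #1. #2.}\ }

\begin{document}

\begin{frontmatter}

\title{Completeness of the Statistics of a Deformed Exponential Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The statistics of an exponential family are complete and the cumulant function determines their distribution. For the $\phi$-exponential families of J. Naudts on a finite state space, G. Pistone has shown that the normalizing function determines the marginal polytope. We ask whether it determines the distribution itself. For the deformation of G. Kaniadakis the answer is yes on every state space: the statistics are complete, and convergence of normalizing functions is equivalent to Wasserstein convergence. For a general $\phi$ the answer is no: there are counterexamples with eleven states and any given finite order of smoothness.
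\end{abstract}

\end{frontmatter}

\section{Introduction}

\citet[Th.~1]{pistone:2011} recovers the marginal polytope of a deformed exponential family from its normalizing function $\alpha$, as the domain of the convex conjugate. Does $\alpha$ also tell how the probability is distributed inside the polytope? In Sec.~\ref{sec:background} we show that this is a question of completeness in the sense of \citet{lehmann|scheffe:1950} and we discuss related work. Sec.~\ref{sec:finite} gives elementary sufficient conditions on a finite state space. The main results are the positive answer for Kaniadakis families in Sec.~\ref{sec:kaniadakis} and the counterexample in Sec.~\ref{sec:incomplete}. We refer to \citet{naudts:2011} for deformed exponentials and to \citet[Ch.~2]{brown:86} for the undeformed theory.

\section{Background}
\label{sec:background}

Let $\phi$ be positive, increasing and locally absolutely continuous on $]0,+\infty[$, and assume that $\Philn(v)=\int_1^v dy/\phi(y)$ takes all real values. Its inverse $\Phiexp$ is the \emph{deformed exponential}. It is a convex $C^1$ function with positive derivative, $\Phiexp(0)=1$ and $\Phiexp(-\infty)=0$. Conversely, every $C^2$ function $f$ with $f''>0$, $f(0)=1$, $f(-\infty)=0$ is a deformed exponential, with $\phi=f'\circ f^{-1}$.

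As in \citet{pistone:2011}, a density $p$ and statistics $H=(H_1,\dots,H_m)$ generate the \emph{$\phi$-exponential family}
\begin{equation}\label{eq:family}
p_\theta=\Phiexp(\theta\cdot H-\alpha(\theta))\,p,\quad\theta\in\reals^m .
\end{equation}
The \emph{normalizing function} $\alpha=\alpha_P$ depends only on the distribution $P$ of $H$ under $p$, being the unique solution of
\begin{equation}\label{eq:norm}
\int\Phiexp(\theta\cdot z-\alpha(\theta))\,P(dz)=1 .
\end{equation}

By factorization, $H$ is sufficient for one observation from Eq.~\eqref{eq:family}. It is \emph{complete} on $\Theta\subset\reals^m$ if every $T(H)$ which is $p_\theta$-integrable with zero expectation for all $\theta\in\Theta$ vanishes almost surely. When $\Theta$ is not mentioned, it is $\reals^m$. For a signed measure $c$ and a function $f$ we write
\begin{equation*}
Z[c,f](\theta,a)=\int f(\theta\cdot z-a)\,c(dz).
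\end{equation*}
Completeness then says that, among the measures $c=TP$, the relation
\begin{equation}\label{eq:relation}
Z[c,\Phiexp](\theta,\alpha(\theta))=0,\quad\theta\in\Theta,
\end{equation}
holds only for $c=0$.

This is the question of the Introduction in another form. If $\alpha_P=\alpha_Q$, then $(P+Q)/2$ has the same normalizing function, and $c=P-Q$ satisfies Eq.~\eqref{eq:relation} and has a bounded density with respect to $(P+Q)/2$. Conversely, if $c=TP$ satisfies Eq.~\eqref{eq:relation} on $\reals^m$ with $T$ bounded, then $P+\lambda c$ is a probability with normalizing function $\alpha_P$ for all small $\lambda$.

For the ordinary exponential, $Z$ is $e^{-a}$ times the Laplace transform of $c$, and the normalization plays no role. In the deformed case Eq.~\eqref{eq:relation} says only that a function of $m+1$ variables vanishes on one hypersurface.

\begin{example}[Tsallis]
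The functions $(1+(1-q)u)^{1/(1-q)}$ are outside our assumptions, but they show the role of homogeneity. For small $\theta$ the normalization can be taken out as a factor, leaving the kernel $(1+\lambda\cdot z)^{1/(1-q)}$ with a new parameter $\lambda$. The case $q=2$, $m=1$ gives the Cauchy--Stieltjes kernel families, for which uniqueness theorems are due to \citet[Th.~3.1]{bryc:2009} and \citet{bryc|hassairi:2011}.
\end{example}

\begin{example}[Kaniadakis]
For $0<\kappa\le1$ and $r=1/\kappa$, the exponential of \citet{kaniadakis:2001} is
\begin{equation*}
f(u)=\Kexp(u)=\left(\kappa u+\sqrt{1+\kappa^2u^2}\right)^{r}.
\end{equation*}
Here the normalization is not a factor. We have
\begin{equation}\label{eq:power}
(2\kappa u_+)^r\le f(u)\le(1+2\kappa u_+)^r ,
\end{equation}
so that $\alpha_P$ is defined on all of $\reals^m$ exactly when $P$ has a finite moment of order $r$. From $f'/f=(1+\kappa^2u^2)^{-1/2}\le\min(1,r/|u|)$ we get
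\begin{equation}\label{eq:bounds}
f(u+v)\le e^{|v|}f(u),\qquad f(\theta u)\le\max(\theta^r,\theta^{-r})f(u),\quad\theta>0,
\end{equation}
and one more derivation gives the linear equation
\begin{equation}\label{eq:ode}
(1+\kappa^2u^2)f''+\kappa^2uf'=f .
\end{equation}
\end{example}

Other results with similar names concern different questions. \citet{singh|sahoo|hazra:2025} study a generalized completeness of power-law families, in which expectations are taken under an auxiliary distribution built from a generalized likelihood. \citet[Th.~4]{naudts:2008} asks whether the model determines the entropy. \citet{hilhorst:2010} shows that the $q$-Fourier transform is not injective, but in that transform the density itself enters the kernel. We know of no earlier treatment of ordinary completeness for a non-homogeneous deformation.

\section{Finite state space}
\label{sec:finite}

In this section the support $A$ of $P$ has $n$ points. The marginal polytope $M$ is the convex hull of $A$, and we count $M$ among its own faces.

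\begin{theorem}\label{th:finite}
Each of the following conditions implies that $H$ is complete.
\begin{enumerate}
\item\label{item:faces} For each face of $M$, the points of $A$ in its relative interior are affinely independent.
\item\label{item:tail} $\liminf_{u\to-\infty}|u|^d\Phiexp(u)=0$ for every $d>0$.
\item\label{item:taylor} $\Phiexp$ is of class $C^{n-1}$ near $0$ and its derivatives of order at most $n-1$ do not vanish at $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $f=\Phiexp$ and assume that $c\ne0$ satisfies Eq.~\eqref{eq:relation}. In items \ref{item:tail} and \ref{item:taylor} we can take $m=1$, by restricting $\theta$ to a line on which $A$ projects injectively.
\begin{enumerate}
\item We pass to a face, as in the classical closure of an exponential family \citep{barndorff:1978}. Let $F$ be a minimal face on which $c$ is not identically zero. The restriction of $c$ to $F$ is supported by the relative interior. Let $\ell$ be affine, zero on $F$ and negative on $M\setminus F$. Define $a_t$ and $\alpha_F(\theta)$ by
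\begin{equation*}
\sum_{z\in A}P(z)f(\theta\cdot z+t\ell(z)-a_t)=1=\sum_{z\in A\cap F}P(z)f(\theta\cdot z-\alpha_F(\theta)).
\end{equation*}
Then $a_t\ge\alpha_F(\theta)$, so the terms with $z\notin F$ vanish as $t\to+\infty$, and $a_t\to\alpha_F(\theta)$. Eq.~\eqref{eq:relation} gives in the limit $\sum_Fc(z)f(\theta\cdot z-\alpha_F(\theta))=0$. The value and the gradient at $\theta=0$ give $\sum_Fc(z)=0$ and $\sum_Fc(z)z=0$, an affine dependence.

\item As $\sum c(z)=0$, the support of $c$ has at least two points. Let $z_1>z_2$ be the two largest and let $z_0=\max A$. Eq.~\eqref{eq:relation} implies
\begin{equation*}
f(\theta z_1-\alpha(\theta))\le Cf(\theta z_2-\alpha(\theta)),\quad\theta>0,
\end{equation*}
while $0\le\theta z_0-\alpha(\theta)\le\Philn(1/P(z_0))$. The right-hand side tends to $0$ as $\theta\to+\infty$, hence $z_1<z_0$. Both arguments then tend to $-\infty$, with limit ratio $(z_0-z_2)/(z_0-z_1)>1$. Therefore $f(u)\le Cf(\lambda u)$ for some $\lambda>1$ and all $u$ near $-\infty$. By iteration, $f$ is bounded below there by a multiple of a power of $|u|$.

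\item There is a first $j\le n-1$ with $m_j=\sum c(z)z^j\ne0$. Taylor's formula at the point $-\alpha(\theta)$ shows that the left-hand side of Eq.~\eqref{eq:relation} is $m_jf^{(j)}(0)\theta^j/j!+o(\theta^j)$ as $\theta\to0$. Hence $f^{(j)}(0)=0$. \qedhere
\end{enumerate}
\end{proof}

Item \ref{item:faces} covers all statistics with values in $\set{0,1}^m$. Item \ref{item:tail} covers the logarithm $v-1+\ln v$ of \citet{newton:2012}. For $f=\Kexp$, Eq.~\eqref{eq:ode} gives $f^{(j+2)}(0)=(1-\kappa^2j^2)f^{(j)}(0)$, so item \ref{item:taylor} leaves out $\kappa=1,1/2,1/3,\dots$. On an infinite state space the argument by moments is unavailable for every $\kappa$, because $H$ need not have moments of order larger than $1/\kappa$.

\section{Kaniadakis families}
\label{sec:kaniadakis}

Now the state space is arbitrary and the deformed exponential is $\Kexp$, with $0<\kappa\le1$ and $r=1/\kappa$. Let $\mathcal P_r$ be the set of probabilities on $\reals^m$ with a finite moment of order $r$, with the Wasserstein distance of order $r$. Convergence in $\mathcal P_r$ is weak convergence together with uniform integrability of $|z|^r$. It is equivalent to the convergence of the integrals of all continuous functions that are $O(1+|z|^r)$, see \citet[Def.~6.8, Th.~6.9]{villani:2009}. Item \ref{item:continuity} below is a deformed counterpart of the continuity theorem of \citet{curtiss:1942}.

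\begin{theorem}\label{th:kaniadakis}
\begin{enumerate}
\item\label{item:complete} For every $P\in\mathcal P_r$, $H$ is complete. If $m=1$, or if $H$ is bounded, it is complete on every non-empty open set $\Theta$.
\item\label{item:unique} If $P,Q\in\mathcal P_r$ and $\alpha_P=\alpha_Q$, then $P=Q$.
\item\label{item:continuity} A sequence $P_n$ converges in $\mathcal P_r$ if, and only if, $\alpha_{P_n}$ converges pointwise to a finite function. That function is then the normalizing function of $\lim P_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $f=\Kexp$.
\begin{enumerate}
\item Assume first $m=1$. Changing $H$ into $-H$ if needed, we can suppose that $c=TP$ satisfies Eq.~\eqref{eq:relation} on an interval of positive numbers. By Eq.~\eqref{eq:bounds} we have $\int f\,d|c|<\infty$, and $Z=Z[c,f]$ is defined on the half-plane $\theta>0$.

The function $f$ is holomorphic on the region $2|\operatorname{Im}u|<r+|\operatorname{Re}u|$. There $|f'/f|\le C/(r+|\operatorname{Re}u|)$, hence $|f(u)|\le C'f(\operatorname{Re}u)$. For complex $(\theta,a)$ close to a point of the half-plane, $\theta z-a$ lies in this region for all real $z$. Therefore $Z$ is real analytic and can be differentiated under the integral. The same holds for $Z[P,f]$, so $\alpha$ is analytic on $]0,+\infty[$ and Eq.~\eqref{eq:relation} holds for all $\theta>0$.

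On functions of $u=\theta z-a$ the operator $\theta\partial_\theta+a\partial_a$ acts as $u\partial_u$, whatever the value of $z$. Hence Eq.~\eqref{eq:ode} yields an elliptic equation that does not involve $c$:
\begin{equation}\label{eq:pde}
\partial_a^2Z+\kappa^2(\theta\partial_\theta+a\partial_a)^2Z=Z .
\end{equation}
Another solution is $B(\theta)=\theta^r+\theta^{-r}$. We compare the two on the epigraph $\Omega=\set{(\theta,a)\colon\theta>0,\ a\ge\alpha(\theta)}$.

Eq.~\eqref{eq:norm} implies
\begin{equation}\label{eq:markov}
f(\theta z-\alpha(\theta))\le1/P([z,+\infty[),\quad\theta>0,
\end{equation}
and the bound is finite for $P$-almost all $z$. At a median $z_0$ it gives $\alpha(\theta)\ge\theta z_0-f^{-1}(2)$. By Eq.~\eqref{eq:bounds} it follows that $f(\theta z-\alpha(\theta))\le CB(\theta)f(z)$ for all $z$ and all $\theta>0$. Now Eq.~\eqref{eq:markov} and dominated convergence give
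\begin{equation*}
\sup_{a\ge\alpha(\theta)}\frac{|Z(\theta,a)|}{B(\theta)}\le\int\frac{f(\theta z-\alpha(\theta))}{B(\theta)}\,|c|(dz)\longrightarrow0
\end{equation*}
as $\theta\to0$ and as $\theta\to+\infty$. Moreover $f(\theta z-a)\le B(\theta)f(z-a/\theta)$, so $Z/B\to0$ as $a\to+\infty$, locally uniformly in $\theta$.

Thus, for each $\epsilon>0$, the functions $W=\pm Z-\epsilon B$ are negative on the graph of $\alpha$ and outside a compact subset of $\Omega$. If $W$ were positive somewhere in $\Omega$, it would have a positive maximum at an interior point. There the second derivative of $W$ along the flow of any vector field is non-positive, which contradicts Eq.~\eqref{eq:pde} for $W$. We conclude that $Z=0$ on $\Omega$ and, by analyticity, on the half-plane.

By Eq.~\eqref{eq:power}, Eq.~\eqref{eq:bounds} and dominated convergence,
\begin{equation*}
0=\lim_{\theta\to+\infty}(2\kappa\theta)^{-r}Z(\theta,\theta t)=\int(z-t)_+^r\,c(dz),\quad t\in\reals .
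\end{equation*}
Write $r=j-\rho$ with $j$ an integer and $0\le\rho<1$. Taking $j$ derivatives in the sense of distributions, we get $\int_{z>t}(z-t)^{-\rho}c(dz)=0$ for almost all $t$. If $\rho>0$, we multiply by $(t-s)^{\rho-1}$ and integrate over $t>s$. Fubini's theorem applies because $|c|(]s,+\infty[)<\infty$. In both cases $c(]s,+\infty[)=0$ for almost all $s$, hence $c=0$.

Let now $m$ be arbitrary and $\Theta=\reals^m$. The measure $c$ is finite because $0\in\Theta$. For each $\xi\in\reals^m$, the statistic $\xi\cdot H$ has normalizing function $t\mapsto\alpha(t\xi)$. By the first part, the image of $c$ under $z\mapsto\xi\cdot z$ is zero. The Fourier transform of $c$ vanishes, so $c=0$. If $H$ is bounded, the left-hand side of Eq.~\eqref{eq:relation} is analytic on $\reals^m$, so the relation extends from any open set to $\reals^m$.

\item Apply item \ref{item:complete} to $(P+Q)/2$ and $c=P-Q$.

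\item If $P_n\to P$ in $\mathcal P_r$, then $Z[P_n,f]\to Z[P,f]$ pointwise. As these functions are strictly decreasing in $a$, we get $\alpha_{P_n}\to\alpha_P$.

Conversely, assume that $\alpha_{P_n}$ has a finite pointwise limit. For a unit vector $\xi$ and $t>0$, the number $K=\sup_n|\alpha_{P_n}(t\xi)|/t$ is finite. By Eq.~\eqref{eq:norm} and Eq.~\eqref{eq:power},
\begin{equation*}
\int_{\xi\cdot z>2K}(\xi\cdot z)^r\,P_n(dz)\le2^r\int(\xi\cdot z-K)_+^r\,P_n(dz)\le(\kappa t)^{-r}.
\end{equation*}
As $\xi$ and $t$ are arbitrary, $|z|^r$ is uniformly integrable and the sequence is relatively compact in $\mathcal P_r$. All its limit points have normalizing function $\lim\alpha_{P_n}$, so they coincide by item \ref{item:unique}. \qedhere
\end{enumerate}
\end{proof}

\section{An incomplete family}
\label{sec:incomplete}

The results on the marginal polytope hold for every $\phi$. Completeness does not.

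\begin{theorem}\label{th:counter}
For every integer $k\ge2$ there are a deformed exponential of class $C^k$, with $\Phiexp''>0$, and a probability $P$ on eleven points of $\reals$ for which $H$ is not complete. In particular, a whole segment of probabilities, all with the same support, have the same normalizing function.
\end{theorem}

For suitable small $h,\epsilon>0$, the example has
\begin{equation*}
A=\set{0,\pm h,\pm2h,\pm3h,\pm\tfrac12,\pm1},\quad P(0)=1-10\epsilon,\quad P(z)=\epsilon\ \text{ for }z\ne0 .
\end{equation*}
The measure $c$ is even and vanishes at the vertices $\pm1$ of the marginal polytope. By symmetry it is enough to consider $\theta\ge0$.

The idea is that the vertex $1$ enters Eq.~\eqref{eq:norm} but not Eq.~\eqref{eq:relation}. For large $\theta$ we let Eq.~\eqref{eq:relation} define $\alpha$, and we use Eq.~\eqref{eq:norm} to define $\Phiexp$ at the points $\theta-\alpha(\theta)$, which no other state reaches. The difficulty is to keep $\Phiexp$ convex. Steps 1--3 solve a limit problem corresponding to $h=\epsilon=0$, and the other steps perturb it. The constants are chosen in the order $L,\tau,\sigma,d,h,\beta,\zeta,\epsilon$.

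Below, smooth means $C^\infty$. We fix a smooth non-increasing function $\chi$ equal to $1$ on $]-\infty,0]$ and to $0$ on $[1/2,+\infty[$. We also use $Z[c,f]$ when $c$ contains even derivatives of the Dirac mass at $0$, so that $Z[\delta^{(j)},f]=\theta^jf^{(j)}(-a)$.

\begin{proof}
\step{1}{The limit curve}
For $a\ge0$ put $t=1/(a+L)$ and $g_0=t+t^3+t^4$. With derivatives taken in $a$, define
\begin{align*}
\vartheta_0&=\left(30g_0^{(4)}/g_0^{(6)}\right)^{1/2}=\frac1t\left(\frac{1+15t^2+35t^3}{1+28t^2+84t^3}\right)^{1/2},\\
s_0&=\vartheta_0-a=L-\tfrac{13}2t-\tfrac{49}2t^2+O(t^3).
\end{align*}
As functions of $t$, $g_0$ and $s_0-L$ are analytic at $0$ and do not depend on $L$. By the expansion we can fix $L$ so large that $1<\vartheta_0'<3/2$ and that, for $0\le t\le1/L$, we have $ds_0/dt<0$ and $-g_0$ has positive first and second derivatives with respect to $s_0$. In the variable $a$, the last condition reads $s_0''/s_0'<g_0''/g_0'$.

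For a small $\tau<1/4$ we modify $\vartheta_0$ on $[0,\tau]$. We choose $\vartheta$ continuous on $[0,+\infty[$, smooth for $a>0$ and equal to $\vartheta_0$ for $a\ge\tau$, such that, with $\theta_0=\vartheta(0)$ and $s=\vartheta-a$,
\begin{equation*}
s'/s_0'\text{ is non-increasing},\quad\vartheta(a)=\theta_0-1/\ln a\text{ near }0,\quad\vartheta(\tau)\le\theta_0+2\tau .
\end{equation*}
Indeed, $b=(1/(a\ln^2a)-1)/s_0'$ is integrable, decreasing and larger than $1$ near $0$, and we can take $s'/s_0'-1$ equal to $b-1$ times a non-increasing cut-off with small support. For small $\tau$ we have $\theta_0\ge\vartheta_0(0)/2\ge12\tau$. With $u_0=\theta_0/2$, the bound $\vartheta\le\theta_0+2\tau+3a/2$ gives
\begin{equation}\label{eq:reach}
\vartheta(a)/2-a\le u_0+\tau-a/4<\theta_0 .
\end{equation}
Let $\alpha_0$ be the inverse of $\vartheta$, extended by $0$ on $[0,\theta_0]$. It is smooth, being $e^{-1/(\theta-\theta_0)}$ just to the right of $\theta_0$. We write $v(\theta)=\theta/2-\alpha_0(\theta)$.

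\step{2}{A differential equation}
We construct a smooth convex function $\Phi$, zero on $]-\infty,u_0]$, and a solution of
\begin{equation}\label{eq:y}
\vartheta^4y-\tfrac1{30}\vartheta^6y''=\Phi(\vartheta/2-a)
\end{equation}
such that $y>0$ for $a>0$, $y=\gamma a$ near $0$ for some $\gamma>0$, and $y=g_0^{(4)}$ for $a\ge4\tau$. By Eq.~\eqref{eq:reach}, the right-hand side vanishes for $a\ge4\tau$.

Let $y_*$ be the solution of $y''=30\vartheta^{-2}y$ equal to $g_0^{(4)}$ for $a\ge\tau$. It is positive, decreasing, and bounded uniformly in $\tau$. The equation $\Phi_*(v(\theta))=\theta^4\alpha_0(\theta)$ defines a smooth function near $u_0$, zero to the left of $u_0$. It is convex near $u_0$, because $\Phi_*''(v(\theta))\sim4\theta_0^4(\theta-\theta_0)^{-4}\alpha_0(\theta)$ as $\theta\downarrow\theta_0$. By cutting off $\Phi_*''$ close to $u_0$ we get a smooth convex function on $\reals$, equal to $\Phi_*$ near $u_0$ and as small as we wish on $[u_0,u_0+\tau]$. We add to it a positive multiple of a smooth convex function that vanishes on a neighborhood of $]-\infty,u_0]$ and is positive at $\max v>u_0$. The multiple can be chosen so that the sum $\Phi_0$ satisfies
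\begin{equation*}
\int_0^{4\tau}30\,\vartheta^{-6}\,\Phi_0(\vartheta/2-a)\,y_*\,da=y_*(0).
\end{equation*}

The function $a\mapsto a$ solves Eq.~\eqref{eq:y}, with $\Phi_0$ for $\Phi$, near $0$. Let $Y$ be its continuation as a solution. The Wronskian $Y'y_*-Yy_*'$ equals $y_*(0)$ at $0$, and its derivative is minus the integrand above. So it is non-negative, and zero for $a\ge4\tau$. Hence $Y/y_*$ increases from $0$ to a positive constant $1/\gamma$. We take $y=\gamma Y$ and $\Phi=\gamma\Phi_0$. Note that $0\le y\le y_*$.

Define $g$ by $g^{(4)}=y$ and $g=g_0$ for $a\ge4\tau$. Then $g,-g',g'',-g'''$ are positive, and $g-g_0=O(\tau)$ in $C^3$. We fix $\tau$ so small that $s_0''/s_0'<g''/g'$ on $[0,+\infty[$. Consequently
\begin{equation}\label{eq:convex}
s''/s'\le s_0''/s_0'<g''/g',\quad a>0,
\end{equation}
that is, $-g$ has positive first and second derivatives with respect to $s$. By Step 1 this remains true at the end point $s=L$.

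\step{3}{The limit relation}
Put $f_0(u)=g(-u)$ for $u\le0$, and extend it by the identity
\begin{equation}\label{eq:reflect}
f_0(u)+f_0(-u)=2g(0)+g''(0)u^2 .
\end{equation}
Near $0$, $g$ is a cubic plus $\gamma a^5/120$. Therefore $f_0$ is a polynomial of degree five near $0$ and is smooth on $\reals$. We have $f_0''>0$, and $f_0''(u)=2g''(0)-g''(u)\ge g''(0)$ for $u\ge0$. For $a\ge0$ define
\begin{equation*}
Z_0=Z\left[\delta^{(4)}-\tfrac1{30}\delta^{(6)},f_0\right]-\Phi(\theta/2-a)=\theta^4y-\tfrac1{30}\theta^6y''-\Phi(\theta/2-a).
\end{equation*}
This function vanishes on the graph of $\alpha_0$: by Eq.~\eqref{eq:y} if $\theta>\theta_0$, and term by term if $\theta\le\theta_0$. On that graph, convexity and Eq.~\eqref{eq:reach} give $6\Phi(v)\le6\tau\Phi'(v)\le\theta\Phi'(v)/2$. Hence, for $\theta>\theta_0$,
\begin{equation}\label{eq:transversal}
\theta\,\partial_\theta Z_0=-2\theta^4y+6\Phi(v)-\tfrac\theta2\Phi'(v)<0 .
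\end{equation}

\step{4}{The measure $c$}
Put $\theta_j=\theta_0+j\sigma$ for $j=1,\dots,4$. We take $\sigma$ so small that $\alpha_0'\le1/4$ on $[0,\theta_4]$ and $f_0$ is a polynomial on a neighborhood of $[-\alpha_0(\theta_4),0]$. For a smooth function $\rho(\theta)$ that vanishes on $[0,\theta_0]$, define $J\rho$ by
\begin{equation*}
(J\rho)(v(\theta))=\chi\left(\frac{\theta-\theta_3}\sigma\right)\rho(\theta),\quad0\le\theta\le\theta_4,
\end{equation*}
and $J\rho=0$ elsewhere. It is smooth and supported in $[u_0,u_0+\tau]$.

Let $c_1=\delta_{1/2}+\delta_{-1/2}-2\delta_0-\frac14\delta^{(2)}$ and $\rho_1(\theta)=Z[c_1,f_0](\theta,\alpha_0(\theta))$. By Eq.~\eqref{eq:reflect}, $\rho_1=0$ on $[0,\theta_0]$. So $\rho_1$ is flat at $\theta_0$, and $J\rho_1\to0$ in $C^2$ as $\sigma\to0$. We fix $\sigma$ so that $f_1=f_0-J\rho_1$ has $f_1''>0$. By construction, $Z[c_1,f_1]=0$ on the graph of $\alpha_0$ over $[0,\theta_3]$.

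For $j=2,4,6$ and $0<h\le1/12$, let $\delta_h^{(j)}$ be the measure on $\set{0,\pm h,\pm2h,\pm3h}$ that agrees with $\delta^{(j)}$ on polynomials of degree at most six. It is even, and on a function $F$ it differs from $\delta^{(j)}$ by at most $Ch\max_{[-3h,3h]}|F^{(7)}|$. Define
\begin{equation*}
c=\delta_h^{(4)}-\lambda\delta_h^{(6)}-h\left(\delta_{1/2}+\delta_{-1/2}-2\delta_0-\tfrac14\delta_h^{(2)}\right),\qquad f_2=f_1+\Phi/h,
\end{equation*}
where $\lambda$ is determined, for small $h$, by
\begin{equation}\label{eq:lambda}
\sum_z\frac{c(z)}{1-z}=0,
\end{equation}
the sum being over the support of $c$. Then $\lambda\to4!/6!=1/30$ as $h\to0$. The measure $c$ is even, annihilates cubics and has $c(\pm1/2)=-h$, and $f_2''>0$.

For small $h$, $\theta\le\theta_3$ and $|z|\le3h$, the points $\theta z-\alpha_0(\theta)$ are smaller than $u_0$ and lie in the interval where $f_2=f_0$ is a polynomial of degree five. There $\delta_h^{(j)}$ acts as $\delta^{(j)}$ and the term of order six is zero. Hence
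\begin{equation}\label{eq:exact}
Z[c,f_2]=Z_0-hZ[c_1,f_1]=0\quad\text{on the graph of $\alpha_0$ over $[0,\theta_3]$.}
\end{equation}

\step{5}{Large parameters}
We use the coordinates $t=1/(a+L)$ and $\omega=t\theta$. The graph of $\alpha_0$ over $[\theta_1,+\infty]$ becomes a compact smooth arc $\omega=\omega_0(t)$, $0\le t\le t_1$, with $\omega_0(0)=1$. Near $(0,1)$,
\begin{equation*}
Z_0/t=24\omega^4(1+15t^2+35t^3)-24\omega^6(1+28t^2+84t^3).
\end{equation*}
Together with Eq.~\eqref{eq:transversal}, this shows that $Z_0/t$ is smooth and $\partial_\omega(Z_0/t)<0$ along the whole arc. We fix $d<1/4$ so that on
\begin{equation*}
U=\set{0\le t\le t_1,\ |\omega-\omega_0(t)|\le d}
\end{equation*}
we have $\partial_\omega(Z_0/t)<0$, $\omega>0$ and $\theta/2-a<\theta_0$.

\smallskip
\noindent\emph{Claim.} For small $h$ there is $\beta>0$ with the following property. Let $0<\epsilon\le\beta$ and $f=f_2+w$, where $w\in C^k$ is supported in $[-1,\theta_0]$ and $\|w\|_{C^2}\le\beta$. Then $f''>0$, and the zeros of $Z[c,f]/t$ in $U$ form a $C^k$ graph $\omega=\omega(t)$. Along it $s=\theta-a$ increases to $L$ as $t$ decreases to $0$, and
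\begin{equation}\label{eq:R}
R=g(0)-(1-10\epsilon)f(-a)-\epsilon\sum_{z\in A\setminus\set{0,1}}f(\theta z-a)
\end{equation}
is a $C^k$ function of $s$, up to $s=L$, with positive second derivative.
\smallskip

To prove the claim, note that $a\ge\alpha_0(\theta_1)>0$ and $\theta\le Ca$ on $U$. For small $h$ the points $\theta z-a$ with $z\le3h$ are then negative, so $Z[c,f_2]=Z[c,f_1]-\Phi(\theta/2-a)$ on $U$. There is $t_2>0$, independent of $h$ and $w$, such that $\theta/2-a<-1$ on the part $t\le t_2$ of $U$. On that part
\begin{equation}\label{eq:infinity}
\frac{f(\theta z-a)}t=\frac1{1-\omega z}+\frac{t^2}{(1-\omega z)^3}+\frac{t^3}{(1-\omega z)^4},\quad z\le\tfrac12 .
\end{equation}
Let first $(\epsilon,\|w\|_{C^2})\to0$ and then $h\to0$. In this limit $Z[c,f]/t\to Z_0/t$ in $C^2(U)$, and with all derivatives for $t\le t_2$. The implicit function theorem gives the graph $\omega(t)$, which converges to $\omega_0$ in the same sense. By Eq.~\eqref{eq:lambda} and Eq.~\eqref{eq:infinity}, $\omega$ is analytic at $0$ and $\omega(t)=1+O(t^2)$. Therefore $s=L+(\omega(t)-1)/t$ is of class $C^k$ on $[0,t_1]$, equals $L$ at $0$, and converges in $C^2[0,t_1]$ to $\vartheta(a)-a$, whose derivative in $t$ is negative. Likewise $R$ converges in $C^2[0,t_1]$ to $g(0)-g(a)$. The strict inequalities at the end of Step 2 hold on this compact interval, so they persist. Finally, $f''>0$ for small $\beta$ because $f_2''>0$. The claim is proved, and we fix $h$ and $\beta$.

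\step{6}{A cubic near the origin}
The odd function $e(u)=\gamma u^5\chi(|u|/\zeta-1)/120$ tends to $0$ in $C^2$ as $\zeta\to0$, and $f_2+e$ is a cubic on $[-\zeta,\zeta]$ for small $\zeta$. As $c$ is even, $\rho_2(\theta)=Z[c,e](\theta,\alpha_0(\theta))$ vanishes on $[0,\theta_0]$. Put
\begin{equation*}
f_3=f_2+e+J\rho_2/h .
\end{equation*}
By Eq.~\eqref{eq:exact} and $c(1/2)=-h$, we have $Z[c,f_3]=0$ on the graph of $\alpha_0$ over $[0,\theta_3]$. Since $c$ is now a fixed finite measure, $f_3-f_2\to0$ in $C^2$ as $\zeta\to0$. We fix $\zeta<\min(1,\theta_0)/4$ so small that $\|f_3-f_2\|_{C^2}\le\beta/2$ and that Eq.~\eqref{eq:convex} holds with $f_3(-a)$ in place of $g(a)$. This is possible because its second inequality is strict at $a=0$ too. Then
\begin{equation*}
\Psi(\theta-\alpha_0(\theta))=g(0)-f_3(-\alpha_0(\theta)),\quad\theta\ge0,
\end{equation*}
extended by $0$ to the left, defines a smooth convex function on $]-\infty,L[$ that vanishes on $]-\infty,\theta_0]$.

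\step{7}{Small parameters}
Let $\|w\|$ be the $C^k$ norm of $w$ plus the Lipschitz constant of $w^{(k)}$. The set $\mathcal B$ of the functions supported in $[\zeta/2,\theta_0]$ with $\|w\|\le\beta/2$ is convex, and it is compact for uniform convergence. For $w\in\mathcal B$ and $f=f_3+w$, consider the equation
\begin{equation}\label{eq:small}
(1-10\epsilon)f(-a)+\epsilon\sum_{z\in A\setminus\set0}f(\theta z-a)+\Psi(\theta-a)=g(0).
\end{equation}
For $\epsilon=0$ it is solved by $a=\alpha_0(\theta)$, and the derivative in $a$ of the left-hand side is negative. Near that graph $f(-a)=f_3(-a)$, so $w$ enters only with the factor $\epsilon$. For small $\epsilon$ there is therefore a solution $a=\alpha_w(\theta)$ on $[0,\theta_3]$ with $\alpha_w(0)=0$ and $\|\alpha_w-\alpha_0\|=O(\epsilon)$, uniformly in $w\in\mathcal B$. The function $v_w=\theta/2-\alpha_w$ satisfies $1/5\le v_w'\le1$ and $v_w(\theta_3)<\theta_0$.

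By Step 6, $\rho_w(\theta)=Z[c,f_3](\theta,\alpha_w(\theta))$ has $\|\rho_w\|=O(\epsilon)$. It vanishes as long as $v_w\le\zeta/2$, because then all the points $\theta z-\alpha_w$, $|z|\le1/2$, lie in $[-\zeta,\zeta]$, where $f_3$ is a cubic. We look for $w^*$, supported in $[\zeta/2,v_w(\theta_3)]$, such that for $0\le\theta\le\theta_3$
\begin{equation}\label{eq:recursion}
h\,w^*(v_w)=\chi\left(\frac{\theta-\theta_2}\sigma\right)\Bigl(\rho_w+\sum_{|z|\le3h}c(z)\,w^*(\theta z-\alpha_w)\Bigr).
\end{equation}
This is a linear equation $w^*=w_0+Nw^*$, where $\|w_0\|=O(\epsilon)$ and $N$ is bounded for $\|\cdot\|$, uniformly in $w$ and $\epsilon$. For $|z|\le3h$ we have $\theta z-\alpha_w\le v_w-\theta/4\le3v_w/4$. Thus $N$ multiplies the left end of the support by at least $4/3$, and $N^l=0$ for some $l$ that depends only on $\theta_0/\zeta$. The solution $w^*=\sum_{j<l}N^jw_0$ has norm $O(\epsilon)$, so it belongs to $\mathcal B$ for small $\epsilon$.

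The maps $w\mapsto\alpha_w\mapsto w^*$ are continuous for uniform convergence, because the finite sum involves only compositions of uniformly Lipschitz functions. Schauder's theorem gives a fixed point $w=w^*$. For the corresponding $f=f_3+w$, Eq.~\eqref{eq:recursion} says that
\begin{equation}\label{eq:smallzero}
Z[c,f](\theta,\alpha_w(\theta))=0,\quad0\le\theta\le\theta_2 .
\end{equation}

\step{8}{Conclusion}
Fix $\epsilon<\min(\beta,1/10)$ so small that Step 7 applies, the point $(\theta_2,\alpha_w(\theta_2))$ is interior to $U$, and $s_*=\theta_2-\alpha_w(\theta_2)>\theta_0$. The claim of Step 5 applies to $f$. By Eq.~\eqref{eq:smallzero}, the last part of the graph of $\alpha_w$ over $[0,\theta_2]$ lies on the zero curve of the claim. Let $\Gamma$ be this graph followed by the part $s\ge s_*$ of the zero curve. Along $\Gamma$, $\theta$ takes all values in $[0,+\infty[$. Define
\begin{equation*}
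f_*=f+\Psi/\epsilon\ \text{ on }]-\infty,s_*],\qquad f_*=R/\epsilon\ \text{ on }[s_*,L].
\end{equation*}
By Eq.~\eqref{eq:R} and Eq.~\eqref{eq:small}, the two expressions agree on a left neighborhood of $s_*$. Hence $f_*$ is of class $C^k$ with $f_*''>0$, and we extend it beyond $L$ with the same properties. As $f_*(-\infty)=0$ and $f_*(0)=g(0)$, the function $\Phiexp=f_*/g(0)$ is a deformed exponential.

On $\Gamma$ the points $\theta z-a$ with $z\le1/2$ are smaller than $\theta_0$, and there $f_*=f$. Therefore $Z[c,f_*]=0$ on $\Gamma$, while Eq.~\eqref{eq:small} and Eq.~\eqref{eq:R} give $Z[P,f_*]=g(0)$ on $\Gamma$. The second identity says that $\Gamma$ is the graph of $\alpha_P$ over $[0,+\infty[$. The first is then Eq.~\eqref{eq:relation} for $\theta\ge0$, and by symmetry for all $\theta$, with $c\ne0$.
\end{proof}

\section{Discussion}

By Th.~\ref{th:kaniadakis}, the Lehmann--Scheff\'e theorem applies to an observation from a Kaniadakis family: a function of $H$ with finite variances is the unique minimum variance unbiased estimator of its expectation. By Th.~\ref{th:counter}, the convex duality of \citet{pistone:2011} does not identify the model in general. Different distributions can share $\alpha$, and with it the marginal polytope, the conjugate $\alpha^*$ and the gradient mapping. These statements concern the form of Eq.~\eqref{eq:family}. In the form $\Phiexp(\theta\cdot H-\alpha+\Philn p)$ of \citet{vigelis|cavalcante:2013}, $H$ need not even be sufficient.

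Eq.~\eqref{eq:pde} is a known equation in other coordinates. With $x=-a/\theta$ and $y=1/(\kappa\theta)$ it becomes $\operatorname{div}(y^{1-2r}\nabla(y^rZ))=0$. For $r<1$ this is the extension equation of \citet{caffarelli|silvestre:2007}, and the Kaniadakis exponential corresponds to its explicit solution $(x+\sqrt{x^2+y^2})^r$, see \citet{desilva|savin|sire:2014}. Recovering a signal from the zeros of a location-scale transform is also a classical problem in vision. \citet{hummel|moniot:1989} study it with the maximum principle for the heat equation, and \citet{allen|kon:2014} with moments.

The counterexample has $m=1$ and finite smoothness, and the construction does not make it self-dual. We do not know whether completeness on a finite state space can fail for an analytic or a self-dual deformation, or for any $\phi$ when the marginal polytope has dimension at least two.

\end{document}
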